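# Which Log-Norm Distances Are Sums of Cuts?

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-norm distances of Fita Sanmartín, Damrich and Hamprecht place the commute cost, shortest path and minimax distances in one two-parameter family. We ask which members of this family embed into $\ell_1$ with a distortion that does not grow with the graph, and we determine the worst-case order of the distortion for all parameters. Our main result is that the commute cost, exp-norm and exp-max distances of every directed graph embed with universally bounded distortion. In particular, this holds for the commute time of every finite irreducible Markov chain, for which the best previous bound was $O(\sqrt{\log n})$. An isometric embedding can fail on five nodes. On undirected graphs distortion 2 suffices, and this is optimal for the exp-max distance. The main proof rests on a Ptolemy-type inequality for random spanning forests.

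## 1. Introduction

Graph metrics are often computed in order to split a graph into parts. The metrics best suited to this task are nonnegative sums of cuts, or equivalently the metrics that embed into $\ell_1$. If such a metric makes certain pairs of nodes short on average relative to other pairs, then one of its cuts does at least as well.

On undirected graphs the classical metrics behave very differently in this respect. The commute cost and minimax distances are exact sums of cuts, while the shortest path distance can be as far from one as any metric. Fita Sanmartín et al. (2022) connected all three through the log-norm distances, which are defined on directed graphs as well. It is natural to ask where in this family the cut structure survives.

Table 1 gives the answer. The cut structure survives, up to a constant, in the whole left column and in the minimax corner, and nowhere else. The last row is notable: both of its ends have bounded distortion, while every distance in between has the worst possible order.

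*Table 1. Worst-case $\ell_1$ distortion over directed graphs with $n$ nodes. Brackets refer to undirected graphs. The bold entries are the main result.*

| $r \backslash \mu$ | $0^+$ | $(0,\infty)$ | $\infty$ |
|---|---|---|---|
| $1$ | Commute cost: **O(1)** [1] | Potential: $\Theta(\log n)$ | Shortest path: $\Theta(\log n)$ |
| $(1,\infty)$ | Exp-norm: **O(1)** [$\le 2$] | Log-norm: $\Theta(\log n)$ | Min-norm: $\Theta(\log^{1/r} n)$ |
| $\infty$ | Exp-max: **O(1)** [$\le 2$, sharp] | Log-max: $\Theta(\log n)$ | Minimax: $\le 2$ [1] |

The difficult case is the left column on directed graphs. There, even the commute time need not be a sum of cuts, so no exact formula can produce the embedding. We construct it scale by scale.

Our contributions are: 1) a constant-distortion embedding of the commute time of any finite irreducible Markov chain; 2) its extension to all exp-norm and exp-max distances; 3) the optimal constant for this column on undirected graphs. The other two columns follow from standard tools and are included to complete the answer.

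### 1.1. Related Work

Every $n$-point metric embeds into $\ell_1$ with distortion $O(\log n)$ (Bourgain, 1985), and expanders attain this order (Linial et al., 1995). We know of no better earlier bound for the exp-norm or exp-max distances.

For reversible chains the commute time is proportional to effective resistance, which Kirchhoff's forest formula writes as a sum of cuts. For general chains, Doyle & Steiner (2017) and Boley et al. (2011) showed that it is a squared Euclidean distance, that is, a metric of negative type. Doyle and Steiner also report examples, due to Lyons, of commute times that no reversible chain realizes. Negative type implies distortion $O(\sqrt{\log n})$ (Chang et al., 2024), and negative type alone cannot give more (Naor & Young, 2018). Theorem 3.1 removes the dependence on $n$.

Our proof borrows several ideas. Reusing the level-set cuts of one Lipschitz function at all scales is due to Cheeger & Kleiner (2013), and Lemma 4.5 is a simple variant of their construction. The partitions we use come from Wilson's (1996) algorithm and were studied by Avena et al. (2019). Lemma 4.2 is proved by an exchange of walks in the spirit of Fomin (2001).

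## 2. Preliminaries

### 2.1. Graph Notation

Let $G=(V,E)$ be a finite, strongly connected directed graph with $n\ge2$ nodes. Loops are allowed. Each edge has a transition probability $p_e>0$ and a cost $c_e>0$. We write $\nu$ for the stationary distribution and $\tau_t$ for the hitting time of $t$. The graph is *undirected* if $\nu(x)p_{xy}=\nu(y)p_{yx}$ and $c_{xy}=c_{yx}$.

Let $\mathbb E_{st}$ be the expectation over the path $\pi$ of the walk from $s$ stopped at $t$. Let $\|c(\pi)\|_r$ be the $r$-norm of its sequence of edge costs. For $1\le r\le\infty$ and $0<\mu<\infty$, the log-norm distance is
$$\mathrm{LN}_{r,\mu}(s,t)=-\tfrac1\mu\log\mathbb E_{st}\,e^{-\mu\|c(\pi)\|_r}-\tfrac1\mu\log\mathbb E_{ts}\,e^{-\mu\|c(\pi)\|_r}.$$
It is a metric (Fita Sanmartín et al., 2022). Its limits as $\mu\to0^+$ and $\mu\to\infty$ are
$$\mathrm{EN}_r(s,t)=\mathbb E_{st}\|c(\pi)\|_r+\mathbb E_{ts}\|c(\pi)\|_r,\qquad \mathrm{MN}_r(s,t)=\min_{\pi:s\to t}\|c(\pi)\|_r+\min_{\pi:t\to s}\|c(\pi)\|_r .$$
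We reserve $d(s,t)=\mathbb E_s\tau_t+\mathbb E_t\tau_s$ for the commute time. Balls $B(x,R)$ are closed and refer to $d$.

### 2.2. Sums of Cuts

A *sum of cuts* is a function $\Theta(x,y)=\sum_{S\subseteq V}\lambda_S|1_S(x)-1_S(y)|$ with all $\lambda_S\ge0$. These are exactly the pseudometrics on $V$ that embed isometrically into an $L_1$ space (Deza & Laurent, 1997). For any random labeling of $V$, the probability that two labels differ is a sum of cuts.

The *distortion* $\operatorname{dis}(m)$ of a pseudometric $m$ is the least $C\ge1$ such that $\Theta\le m\le C\Theta$ for some sum of cuts $\Theta$. The set $\{m:\operatorname{dis}(m)\le C\}$ is a closed convex cone. Hence bounds on the distortion pass to limits and to integrals.

If $\Theta$ is a sum of cuts, then so is $1-e^{-\Theta}$. To see this, select each $S$ independently with probability $1-e^{-\lambda_S}$, and label each node by the selected sets that contain it.

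### 2.3. Excursions and Killing

Let $\mathbf n_x$ be $\nu(x)$ times the law of the walk from $x$ until its first return to $x$. Let $\nu(y)\Gamma_x(z,y)$ be the expected number of visits to $y$ before $\tau_x$, starting from $z$. The following facts hold without reversibility (Aldous & Fill, 2002, Section 2.2).

- **(M1)** $\mathbf n_x(\text{visits }y)=1/d(x,y)$ for $y\ne x$.
- **(M2)** The number of steps leaving $y$ has $\mathbf n_x$-integral $\nu(y)$.
- **(M3)** $\Gamma_x(z,y)=\mathbb E_z\tau_x+\mathbb E_x\tau_y-\mathbb E_z\tau_y$.

The reversed chain has probabilities $p^*_{xy}=\nu(y)p_{yx}/\nu(x)$. Reversing paths maps $\mathbf n_x$ to $\mathbf n^*_x$ and shows that $\Gamma^*_x(z,y)=\Gamma_x(y,z)$.

A *killing* is a family of numbers $k_e\in[0,1]$, not all zero. Each traversal of $e$ is marked independently with probability $k_e$. At its first marked step, say out of $z$, the killed walk dies: it moves to a cemetery state $\partial_z$ instead of completing the step. Define
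$$\alpha(x,y)=\Pr_x(\text{the walk dies before reaching }y),\qquad \gamma(x)=1/\mathbf n_x(\text{contains a mark}).$$

**Lemma 2.1.** *Let $x\ne y$ and $\varepsilon=d(x,y)/\gamma(x)$. Then*
$$\max\{\alpha(x,y),\alpha(y,x)\}\le\min(1,\varepsilon),\qquad \alpha(x,y)+\alpha(y,x)\ge\frac{\varepsilon}{1+\varepsilon},\qquad |\gamma(x)-\gamma(y)|\le d(x,y).$$

The proof is in Appendix A.

### 2.4. Random Forests

Consider a finite Markov chain and a set of roots that it reaches almost surely. Wilson's algorithm goes through the states in some order. From each state it runs the chain until the current forest is hit, erases the loops, and adds the resulting path. The law of the final forest does not depend on the order (Wilson, 1996).

We apply this to a killed walk, with the cemeteries as roots. Write $Z_x=z$ if the root of $x$ is $\partial_z$, and set
$$D(x,y)=\Pr(Z_x\ne Z_y).$$
This is a pseudometric. Starting the algorithm at $x$ shows that $Z_x$ is distributed as the place where the walk from $x$ dies. Starting at $y$ and then at $x$ shows that $D(x,y)\le\alpha(x,y)$.

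## 3. The Distortion of Log-Norm Distances

### 3.1. Commute Cost, Exp-Norm and Exp-Max Distances

**Theorem 3.1.** *There is a universal constant $C_1$ such that the commute time of every finite irreducible Markov chain satisfies $\operatorname{dis}(d)\le C_1$.*

**Theorem 3.2.** *For every directed graph and every $1\le r\le\infty$, we have $\operatorname{dis}(\mathrm{EN}_r)\le72\,C_1$.*

Section 4 presents the construction behind Theorem 3.1. The two theorems are proved in Appendices C and D.

*Remark 3.3.* One cannot take $C_1=1$. Let the walk move from $a$ to $b$, then to a uniformly chosen node among $x_1,x_2,x_3$, and then back to $a$. We get $d(a,b)=3$, $d(a,x_i)=d(b,x_i)=9$ and $d(x_i,x_j)=18$. Every cut, and hence every sum of cuts, satisfies
$$\Theta(a,b)+\sum_{i<j}\Theta(x_i,x_j)\le\sum_i\big(\Theta(a,x_i)+\Theta(b,x_i)\big).$$
For $d$ the two sides are 57 and 54, so $\operatorname{dis}(d)\ge19/18$.

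On undirected graphs there is a direct argument with an optimal constant (Appendix E).

**Theorem 3.4.** *On undirected graphs, $\operatorname{dis}(\mathrm{EN}_r)\le2$ for all $1\le r\le\infty$. For $r=\infty$ the constant cannot be lowered, even on trees.*

### 3.2. The Remaining Distances

**Proposition 3.5.** *Fix $1\le r\le\infty$ and $0<\mu<\infty$. Over graphs with $n$ nodes, the supremum of $\operatorname{dis}(\mathrm{LN}_{r,\mu})$ is of order $\log n$. For $r<\infty$, the supremum of $\operatorname{dis}(\mathrm{MN}_r)$ is of order $\log^{1/r}n$. Both lower bounds hold on undirected graphs. Finally, $\operatorname{dis}(\mathrm{MN}_\infty)\le2$.*

The proof is in Appendix F.

## 4. Why Is the Commute Time Almost a Sum of Cuts?

A standard way to embed a metric is to add up one random partition per scale. A close pair may then be stretched once at every scale. We avoid this by cutting only where a pair still needs to be separated, and only near a suitably chosen endpoint. The statements in this section are proved in Appendix B.

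Fix a node $o$ and a shift $\sigma\ge0$, and define the height $g(x)=d(o,x)+\sigma$. A *slab of width $\Delta$* is a nonempty set $g^{-1}(I)$, where $I$ is a half-open interval of length $\Delta$. We assume that $\Delta\ge1/\min\nu$. Each slab admits a killing that acts at scale $\Delta$ at all of its nodes.

**Lemma 4.1.** *For every slab of width $\Delta$ there is a killing such that every $x$ in the slab satisfies*
$$\Delta/5\le\gamma(x)\le5\Delta,\qquad \Pr\big(d(x,Z_x)>81\Delta\big)\le1/4.$$

By Lemma 2.1, nodes $x,y$ of the slab then satisfy
$$D(x,y)\le\alpha(x,y)\le5\,d(x,y)/\Delta.\tag{1}$$

The key property of forest partitions is the following analogue of Ptolemy's inequality.

**Lemma 4.2.** *Fix any killing and nodes $x,y,t$. Let $\beta$ be the probability that the walk from $t$ dies before reaching $\{x,y\}$. Then*
$$\beta\,D(x,y)\le\alpha(x,y)\,D(y,t)+\alpha(y,x)\,D(x,t).$$

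As a consequence, a partition that rarely separates $s$ from $t$ rarely cuts anything near one of the two. From now on, $\theta=1/360$.

**Corollary 4.3.** *Take the killing of Lemma 4.1 and nodes $s,t$ of the slab with $0<\delta=d(s,t)\le\Delta$. There is $v\in\{s,t\}$ such that all nodes $x,y$ of the slab in $B(v,\theta\delta)$ satisfy*
$$D(x,y)\le480\,\frac{d(x,y)}{\delta}\,D(s,t).$$

Next we restrict the cuts to the surroundings of a chosen set. The grid $\Delta\mathbb Z$ divides $V$ into slabs. Let $w(x)\le\Delta/2$ be the distance from $g(x)$ to this grid. Given a random function $b:V\to\{0,1\}$, put
$$Y(x,y)=\big(w(x)+w(y)\big)\,1\{x,y\text{ share a slab and }b(x)\ne b(y)\},\qquad \rho=\mathbb EY.$$
Let $\operatorname{Lip}(\rho,B)$ be the maximum of $\rho(x,y)/d(x,y)$ over distinct $x,y\in B$, or zero if there are none.

**Lemma 4.4.** *Let $C_0=10^5$. For every $A\subseteq V$ there is a random function $b$ with the following properties.*

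1. *If $x,y$ share a slab, then $\Pr(b(x)\ne b(y))\le15\,d(x,y)/\Delta$. In particular, $\rho\le\min(\Delta,15d)$.*
2. *If $\rho(x,y)>0$, then $x$ or $y$ is within distance $162\Delta$ of $A$.*
3. *If $x\in A$ and $y$ share a slab and $d(x,y)>162\Delta$, then $\rho(x,y)\ge(w(x)+w(y))/16$.*
4. *For any $s\ne t$, with $\delta=d(s,t)$, there is $v\in\{s,t\}$ such that*
$$\operatorname{Lip}\big(\rho,B(v,\theta\delta)\big)\le C_0\Big(\frac{\rho(s,t)}{\delta}+\frac{\delta}{\Delta}\Big).$$

The last lemma combines all scales while paying for changes in height only once. Suppose that $g$ takes values in $[0,\Delta_0)$. Let $\Delta_j=2^{-j}\Delta_0$, and let the index $j$ refer to the grid $\Delta_j\mathbb Z$.

**Lemma 4.5.** *For any random functions $b_0,\dots,b_J$ there is a sum of cuts $\Theta$ such that*
$$\max\Big\{|g(x)-g(y)|,\ \mathbb E\max_jY_j(x,y)\Big\}\le\Theta(x,y)\le|g(x)-g(y)|+2\sum_j\rho_j(x,y).$$

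To prove Theorem 3.1 we go from coarse to fine scales. Suppose that a pair $s,t$ has not yet been separated. By property 4, each earlier scale causes little stretch near $s$ or little stretch near $t$. One endpoint therefore escapes half of the accumulated stretch, up to an additive constant, and we place the new cuts there. This repeated halving keeps the total stretch bounded.

## 5. Conclusion

We have determined the worst-case order of the $\ell_1$ distortion throughout the log-norm family. It is bounded exactly for the commute cost, exp-norm, exp-max and minimax distances, and this remains true without reversibility.

We have not optimized the constant in the directed case, and the proof gives a very large one, about $10^{18}$. Our lower bounds are $19/18$ for the commute time and 2 for the exp-max distance. Finding the true constants remains open.

## A. Proof of Lemma 2.1

Run the marked walk from $x$ without stopping it. Let $q$ be the probability that the round trip $x\to y\to x$ contains a mark. Then
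$$\max\{\alpha(x,y),\alpha(y,x)\}\le q\le\alpha(x,y)+\alpha(y,x).$$
The round trip consists of independent excursions from $x$, up to and including the first one that visits $y$. By (M1),
$$q=\frac{\mathbf n_x(\text{marked})}{\mathbf n_x(\text{marked or visits }y)}\in\Big[\frac{\varepsilon}{1+\varepsilon},\ \varepsilon\Big].$$
This proves the first two claims.

The expected number of visits to $x$ by the killed walk from $x$ is $\nu(x)\gamma(x)$. By (M3), the visits before $\tau_y$ contribute at most $\nu(x)d(x,y)$. The later visits occur in excursions from $y$, up to and including the first marked one. The expected number of these excursions is $\nu(y)\gamma(y)$. By (M2) and Wald's identity, they contribute at most $\nu(x)\gamma(y)$. Hence $\gamma(x)\le d(x,y)+\gamma(y)$, and the same holds with $x$ and $y$ exchanged. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

We first show that, for every node $x$ and every $R>0$,
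$$\mathbf n_x(\text{visits }F)\le4/R,\qquad\text{where } F=\{z: d(x,z)+g(x)-g(z)\ge R\}.\tag{2}$$
Note that $x\notin F$, and that $F$ is empty if $x=o$. By (M3),
$$\Gamma_x(z,o)+\Gamma_x(o,z)=d(x,z)+g(x)-g(z).$$
So $F$ is covered by $F^+=\{z:\Gamma_x(z,o)\ge R/2\}$ and $F^-=\{z:\Gamma^*_x(z,o)\ge R/2\}$.

An excursion that reaches $F^+$ makes at least $\nu(o)R/2$ visits to $o$ in expectation from then on. By (M2), $\mathbf n_x(\text{visits }F^+)\le2/R$. The same argument for the reversed chain gives $\mathbf n_x(\text{visits }F^-)=\mathbf n^*_x(\text{visits }F^-)\le2/R$. This proves (2).

Now let $N$ be a maximal subset of the slab whose pairwise distances exceed $4\Delta$. Mark each step leaving $z\in N$ with probability $1/(\nu(z)\Delta)$, and mark no other steps. Then $\gamma\le\Delta$ on $N$. Every $x$ in the slab is within $4\Delta$ of $N$, so Lemma 2.1 gives $\gamma(x)\le5\Delta$.

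Heights in the slab differ by at most $\Delta$. Hence (2) gives, for $x$ in the slab and $R>\Delta$,
$$\mathbf n_x\big(\text{visits }N\setminus B(x,R)\big)\le\frac4{R-\Delta}.\tag{3}$$
At most one point of $N$ lies in $B(x,2\Delta)$. By (M2), the excursions marked at that point have measure at most $1/\Delta$. Adding (3) with $R=2\Delta$ gives $1/\gamma(x)\le5/\Delta$.

Finally, the walk from $x$ dies during its first marked excursion. By (3),
$$\Pr\big(d(x,Z_x)>81\Delta\big)\le\gamma(x)\cdot\frac4{80\Delta}\le\frac14.\qquad∎$$

### B.2. Proof of Lemma 4.2

We may assume that $x,y,t$ are distinct, since otherwise the left side vanishes. Let $\partial$ be the set of cemeteries. Let $L_v$ be the forest path from $v$ to its root, including the root. Then $Z_x\ne Z_y$ exactly when $L_x\cap L_y=\emptyset$.

Let $W$ be a killed walk from $t$, independent of the forest. Let $\mathcal E_y$ be the event that

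- $L_x\cap L_y=\emptyset$,
- $W$ dies before reaching $y$, and
- the first state of $W$ in $L_x\cup L_y\cup\partial$ is not in $L_y$.

Define $\mathcal E_x$ by exchanging $x$ and $y$. If the two paths are disjoint and $W$ avoids both $x$ and $y$, then at least one of these events occurs. Thus $\beta D(x,y)\le\Pr(\mathcal E_y)+\Pr(\mathcal E_x)$. By symmetry, it suffices to prove
$$\Pr(\mathcal E_y)\le\alpha(x,y)\,D(y,t).\tag{4}$$

Put $h(v)=\alpha(v,y)$ on $V$ and $h=1$ on $\partial$. If $h(x)h(t)=0$, then $\mathcal E_y$ has probability zero, so assume otherwise. The killed walk conditioned to avoid $y$ is a Markov chain $Q$ on $\{h>0\}$, namely its $h$-transform.

Condition on $L_y=L$. Let $u_L$ be the probability that the killed walk from $t$ avoids $L$. Run Wilson's algorithm for $Q$ with root set $(L\cup\partial)\cap\{h>0\}$. We compute in two ways the probability that the root of $t$ lies outside $L$.

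*Starting from $t$.* A walk that avoids $L$ also avoids $y$, so the probability equals $u_L/h(t)$.

*Starting from $x$ and then $t$.* Suppose that the $Q$-walk from $x$ avoids $L$, and call its loop erasure $L'$. Suppose also that the $Q$-walk from $t$ first enters $L'\cup L\cup\partial$ outside $L$. Then the root of $t$ lies outside $L$. These two conditions hold together with probability
$$\frac{\Pr(\mathcal E_y\mid L_y=L)}{h(x)\,h(t)}.$$
Indeed, in the original forest, a path $L_x$ disjoint from $L$ arises as the loop erasure of a killed walk from $x$ that avoids $L$. Conditioning the two walks to avoid $y$ accounts for the denominator.

Comparing the two orders gives $\Pr(\mathcal E_y\mid L_y=L)\le h(x)\,u_L$. The average of $u_L$ over $L=L_y$ is $D(y,t)$, which proves (4). ∎

### B.3. Proof of Corollary 4.3

Lemmas 2.1 and 4.1 give $\alpha(s,t)+\alpha(t,s)\ge\delta/(6\Delta)$. After exchanging $s$ and $t$ if necessary, we have $\alpha(t,s)\ge\delta/(12\Delta)$. We take $v=s$.

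Let $x,y\in B(s,\theta\delta)$ lie in the slab. The Markov property at the hitting time of $\{x,y\}$, together with (1), gives
$$\alpha(t,s)\le\beta+\max\{\alpha(x,s),\alpha(y,s)\}\le\beta+5\theta\delta/\Delta.$$
Hence $\beta\ge\delta/(24\Delta)$. Lemma 4.2 and (1) now yield
$$D(x,y)\le120\,\frac{d(x,y)}{\delta}\,\big(D(x,t)+D(y,t)\big).\tag{5}$$

For $y=s$ this gives $D(x,s)\le\frac13\big(D(x,s)+2D(s,t)\big)$, so $D(x,s)\le D(s,t)$. Therefore $D(x,t)\le2D(s,t)$, and likewise $D(y,t)\le2D(s,t)$. Substituting in (5) finishes the proof. ∎

### B.4. Proof of Lemma 4.4

We define $b$ on each slab separately, using the killing of Lemma 4.1. Put
$$\chi(x)=\max\Big\{0,\ \Pr\big(d(Z_x,A)\le81\Delta\big)-\tfrac14\Big\},$$
with $\chi=0$ if $A$ is empty. Then $|\chi(x)-\chi(y)|\le D(x,y)$.

Draw $U\in(0,1]$ with density $2u$, and then draw $m=\lceil1/U\rceil$ independent forests. Give each $m$-tuple of nodes an independent fair bit. If $U\le\chi(x)$, let $b(x)$ be the bit of $(Z^1_x,\dots,Z^m_x)$. Otherwise let $b(x)=0$.

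Let $a\ge a'$ be the two values $\chi(x),\chi(y)$, and write $D=D(x,y)$. Then
$$\Pr(b(x)\ne b(y))=\int_0^{a'}\big(1-(1-D)^{\lceil1/u\rceil}\big)\,u\,du+\int_{a'}^au\,du.$$
The bracket lies between $1-e^{-D/u}$ and $2D/u$, and $a-a'\le D$. Using $1-e^{-z}\ge\min(1,z)/2$, we obtain
$$\tfrac14\,a\min(a,D)\le\Pr(b(x)\ne b(y))\le3aD.\tag{6}$$

*Property 1* follows from (1) and (6).

*Property 2.* If $\chi(x)>0$, then by Lemma 4.1 there is positive probability that $Z_x$ is within $81\Delta$ of both $A$ and $x$.

*Property 3.* Lemma 4.1 gives $\chi(x)\ge1/2$ and $D(x,y)\ge1/2$. Now apply (6).

*Property 4.* Let $B=B(s,2\delta)$, which contains both candidate balls. Note that $w$ is 1-Lipschitz.

If $w(s)\le4\delta$, then $w\le6\delta$ on $B$. Property 1 gives $\operatorname{Lip}(\rho,B)\le180\,\delta/\Delta$.

Suppose now that $w(s)>4\delta$. Then $\delta\le\Delta$, the ball $B$ lies in one slab, and $w\le\frac32w(s)$ on $B$. Let $\bar a=\max\{\chi(s),\chi(t)\}$. By (1), $\chi\le\bar a+10\delta/\Delta$ on $B$. There are two cases.

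- If $\bar a\le5\delta/\Delta$, then (1) and (6) give $\operatorname{Lip}(\rho,B)\le225\,\delta/\Delta$.
- Otherwise $\chi\le3\bar a$ on $B$ and $D(s,t)\le\bar a$. By (6), $\rho(s,t)\ge w(s)\,\bar a\,D(s,t)/4$. Take $v$ from Corollary 4.3. For $x,y\in B(v,\theta\delta)$,
$$\rho(x,y)\le3w(s)\cdot9\bar a\cdot480\,\frac{d(x,y)}\delta D(s,t)\le C_0\,\frac{\rho(s,t)}{\delta}\,d(x,y).\qquad∎$$

### B.5. Proof of Lemma 4.5

Let $I_j(x)$ be the level-$j$ grid interval that contains $g(x)$. Start with the set $[0,g(x))$. For $j=J,\dots,0$, in this order, exchange the two halves of $I_j(x)$ by translation if $b_j(x)=1$. Call the resulting set $\Xi(x)$, and define
$$\Theta(x,y)=\mathbb E\,|\Xi(x)\triangle\Xi(y)|.$$
This is an $L_1$ distance, hence a sum of cuts. Exchanges preserve measure, so $|\Xi(x)|=g(x)$ and $\Theta(x,y)\ge|g(x)-g(y)|$.

Call a level $j$ *shared* if $I_j(x)=I_j(y)$.

*Upper bound.* Suppose first that the bits of $x$ and $y$ agree at all shared levels, and that $g(x)\le g(y)$. The exchanges at unshared levels, if there are any, act inside two disjoint intervals, with that of $x$ on the left. After them, the set of $x$ is still contained in the set of $y$. The remaining exchanges coincide. Thus $|\Xi(x)\triangle\Xi(y)|=g(y)-g(x)$.

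In general, we change the bits of $x$ at the shared levels one at a time until they agree with those of $y$. Just before step $j$, either the current set or its complement has measure $w_j(x)$ inside $I_j(x)$. So changing $b_j(x)$ alters $\Xi(x)$ in measure at most $2w_j(x)$. Summing and taking expectations gives the upper bound.

*Lower bound.* Let $j$ be the coarsest shared level at which the bits differ, if there is one. Say that $b_j(x)=0$. The coarser exchanges coincide and can be ignored.

Consider the measure of a set in the lower half of $I_j(x)$ minus its measure in the upper half. After step $j$, this quantity is $w_j(x)$ for the set of $x$ and $-w_j(y)$ for the set of $y$. Hence $|\Xi(x)\triangle\Xi(y)|\ge Y_j(x,y)$. Since $w_i$ is nonincreasing in $i$, we have $Y_j(x,y)=\max_iY_i(x,y)$. ∎

## C. Proof of Theorem 3.1

Set
$$K=163/\theta,\qquad \Lambda=300+2C_0(122+2K).$$
Making the chain lazy multiplies $d$ by a constant and preserves $\nu$. We may therefore assume that all nonzero distances are at least $2K/\min\nu$.

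Let $\Delta_0$ be twice the diameter. A pair $s\ne t$ has *level* $j$ if $K\Delta_j\le d(s,t)<2K\Delta_j$. Let $J$ be the largest level that occurs. Then $\Delta_J\ge1/\min\nu$, as Section 4 requires. We carry out the construction below once for each shift $\sigma\in\{0,\Delta_0/3\}$.

### C.1. Choosing Where to Cut

For $j=0,\dots,J$ we choose a deterministic set $A_j$ and apply Lemma 4.4 at width $\Delta_j$ with fresh randomness. This defines $b_j$ and $\rho_j$. Put
$$M_j(B)=\sum_{i<j}\operatorname{Lip}(\rho_i,B).$$
Call a pair of level $j$ *resolved* if $\sum_{i<j}\rho_i(s,t)\ge122\,d(s,t)$. We will choose $A_j$ so that it contains an endpoint of every unresolved pair of level $j$, and so that
$$M_j\big(B(v,163\Delta_j)\big)\le\Lambda\qquad\text{for all }v\in A_j.\tag{7}$$

Assume that (7) holds at all levels below $j$. We claim that every set $B$ of diameter at most $R$ satisfies
$$\sum_{i<j:\ \Delta_i\ge R}\operatorname{Lip}(\rho_i,B)\le\Lambda+15.\tag{8}$$
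Let $i$ be the last index with a nonzero term, if any. By property 2, some point of $B$ is within $162\Delta_i$ of some $v\in A_i$. Hence $B\subseteq B(v,163\Delta_i)$. The terms before $i$ sum to at most $\Lambda$ by (7), and term $i$ is at most 15. This proves (8).

Now let $s,t$ be an unresolved pair of level $j$. Put $\delta=d(s,t)$ and $B=B(s,2\delta)$. The diameter of $B$ is less than $8K\Delta_j\le2^{19}\Delta_j$. Apply (8) with $R=2^{19}\Delta_j$, and apply property 1 to the at most 18 remaining levels. This gives
$$M_j(B)\le\Lambda+300.$$

For each $i<j$, property 4 supplies an endpoint $v_i\in\{s,t\}$. Choose $v\in\{s,t\}$ so that the levels with $v_i\ne v$ contribute at most half of $M_j(B)$. Using property 4 at the other levels, we get
$$M_j\big(B(v,\theta\delta)\big)\le\frac{M_j(B)}2+C_0\sum_{i<j}\Big(\frac{\rho_i(s,t)}\delta+\frac\delta{\Delta_i}\Big)\le\frac{\Lambda+300}2+C_0(122+2K)=\Lambda.$$
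Since $\theta\delta\ge163\Delta_j$, the node $v$ satisfies (7). Let $A_j$ consist of the nodes chosen in this way. This completes the induction.

Let $\Theta^\sigma$ be the sum of cuts that Lemma 4.5 builds from $b_0,\dots,b_J$.

### C.2. Upper Bound

Apply (8) with $j=J+1$, $B=\{x,y\}$ and $R=d(x,y)$. The levels with $\Delta_i<d(x,y)$ contribute at most $2d(x,y)$ to $\sum_i\rho_i(x,y)$, because $\rho_i\le\Delta_i$. Hence $\sum_i\rho_i\le(\Lambda+17)\,d$, and
$$\Theta^\sigma\le(2\Lambda+35)\,d.$$

### C.3. Lower Bound

Let $s,t$ have level $j$ and distance $\delta$. Modulo $\Delta_j$, the two shifts differ by $\pm\Delta_j/3$. So for one of them $w_j(s)\ge\Delta_j/6$. Fix that shift. There are three cases.

*The nodes lie in different level-$j$ slabs.* Then $\Theta^\sigma(s,t)\ge|g(s)-g(t)|\ge\Delta_j/6$.

*They share a slab and are unresolved.* One of them lies in $A_j$, and $\delta>162\Delta_j$. Property 3 gives $\Theta^\sigma(s,t)\ge\rho_j(s,t)\ge\Delta_j/96$.

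*They are resolved.* The levels with $\Delta_i<60\delta$ contribute at most $120\delta$ to $\sum_i\rho_i(s,t)$. So the levels with $\Delta_i\ge60\delta$ contribute at least $2\delta$. Over these levels the events $Y_i(s,t)>0$ are independent, and by property 1 their probabilities sum to at most $1/2$. Counting only the outcomes in which exactly one of them occurs gives
$$\Theta^\sigma(s,t)\ge\mathbb E\max_iY_i(s,t)\ge\frac12\sum_{\Delta_i\ge60\delta}\rho_i(s,t)\ge\delta.$$

In every case $\Theta^\sigma(s,t)\ge\delta/(192K)$. Therefore
$$\frac{d}{192K}\le\Theta^0+\Theta^{\Delta_0/3}\le(4\Lambda+70)\,d.\qquad∎$$

## D. Proof of Theorem 3.2

For a killing $k$, write $\bar\alpha_k(x,y)=\alpha(x,y)+\alpha(y,x)$.

### D.1. Reduction to a Single Killing

For $r<\infty$, let $k(\lambda)_e=1-e^{-\lambda c_e^r}$. The corresponding probability of dying is $\alpha(s,t)=\mathbb E_{st}\big[1-e^{-\lambda\|c(\pi)\|_r^r}\big]$. For $1<r<\infty$, a change of variables gives a constant $a_r>0$ such that
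$$X^{1/r}=a_r\int_0^\infty(1-e^{-\lambda X})\,\lambda^{-1-1/r}\,d\lambda\qquad(X\ge0).\tag{9}$$
It follows that
$$\mathrm{EN}_r=a_r\int_0^\infty\bar\alpha_{k(\lambda)}\,\lambda^{-1-1/r}\,d\lambda.$$

For $r=1$, monotone convergence gives $\mathrm{EN}_1=\lim_{\lambda\downarrow0}\bar\alpha_{k(\lambda)}/\lambda$. For $r=\infty$, take $k(\lambda)_e=1\{c_e>\lambda\}$, so that $\mathrm{EN}_\infty=\int_0^{\max c}\bar\alpha_{k(\lambda)}\,d\lambda$.

By Section 2.2, it suffices to bound $\operatorname{dis}(\bar\alpha_k)$ uniformly in $k$.

### D.2. Embedding a Single Killing

By Theorem 3.1 there is a sum of cuts $\Theta$ with $d/C_1\le\Theta\le d$. For each $z\in\mathbb R$, take the random labeling of Section 2.2 that separates $x$ and $y$ with probability $1-\exp(-e^{-z}\Theta(x,y))$.

Call $[\log\gamma(x),\,1+\log\gamma(x)]$ the *window* of $x$. Give one common new label to all nodes whose window does not contain $z$. Then
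$$\Psi(x,y)=\int_{\mathbb R}\Pr(\text{the labels of }x\text{ and }y\text{ at }z\text{ differ})\,dz$$
is a sum of cuts.

Assume that $\gamma(x)\le\gamma(y)$, and put $\varepsilon=d(x,y)/\gamma(x)$. By Lemma 2.1, the two windows are offset by at most $\varepsilon$. On their intersection the integrand is at most $\varepsilon$, and outside their union it vanishes. So $\Psi(x,y)\le3\min(1,\varepsilon)$.

Throughout the window of $x$, the integrand is at least $1-\exp(-\varepsilon/(3C_1))$. So $\Psi(x,y)\ge\min(1,\varepsilon)/(6C_1)$.

Lemma 2.1 also gives $\frac12\min(1,\varepsilon)\le\bar\alpha_k(x,y)\le2\min(1,\varepsilon)$. Hence $\Psi/6\le\bar\alpha_k\le12C_1\Psi$. ∎

## E. Proof of Theorem 3.4

### E.1. Upper Bound

On an undirected graph the killings of Appendix D.1 are symmetric. Merge the cemeteries into one ground node. The killed walk is then the random walk on a connected electrical network, stopped at the ground.

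Give each two-component spanning forest of this network a mass equal to the product of its conductances, divided by the total weight of the spanning trees. Let $F_x$ be the set of such forests that separate $x$ from the ground, and let $|\cdot|$ denote mass.

By Kirchhoff's formula, $|F_x|$ is the resistance from $x$ to the ground, and $|F_x\triangle F_y|$ is the resistance between $x$ and $y$. Thus $|F_x\cap F_y|$ is the Green function of the grounded network (see also Kassel et al., 2015). Consequently,
$$\alpha(x,y)=1-\frac{|F_x\cap F_y|}{|F_y|}.$$
The Jaccard distance $\mathrm{Jac}(x,y)=|F_x\triangle F_y|/|F_x\cup F_y|$ therefore satisfies $\mathrm{Jac}\le\bar\alpha_k\le2\,\mathrm{Jac}$.

The Jaccard distance is a sum of cuts by min-wise hashing (Broder, 1997). Give each forest an independent exponential clock whose rate is its mass, and label $x$ by the first forest of $F_x$ to ring. The labels of $x$ and $y$ differ with probability $\mathrm{Jac}(x,y)$. Appendix D.1 now gives the bound 2.

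### E.2. Lower Bound

Take the complete $m$-ary tree of depth $m\ge2$. Give the edge from a node of depth $i$ to its parent conductance $\eta^i$ and cost $\eta$. Attach one extra node to the root by an edge of conductance 1 and cost 1.

As $\eta\to0$, with probability tending to one the walk climbs straight to the root and then crosses the extra edge. So on distinct nodes of the original tree, $\mathrm{EN}_\infty$ tends to 1 if one is an ancestor of the other, and to 2 otherwise.

Suppose that some $C$ bounds $\operatorname{dis}(\mathrm{EN}_\infty)$ on all trees. It then bounds the distortion of this limit metric. Sums of cuts are squared Euclidean distances. Hence there is a Euclidean map $f$ such that $\|f(x)-f(y)\|^2$ lies in $[1,C]$ for ancestor pairs and in $[2,2C]$ for all other distinct pairs.

Let $X_0,\dots,X_m$ be a uniformly random path from the root to a leaf, and let $\bar f_i=\mathbb E[f(X_m)\mid X_i]$. The variance of $f(X_m)$ is at most $C$. Since martingale increments are orthogonal, some $1\le i\le m-1$ satisfies
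$$\mathbb E\|\bar f_i-\bar f_{i-1}\|^2\le\frac C{m-1}.$$

Given $X_i$, two independent copies of $X_m$ differ with probability at least $1-1/m$. So the conditional variance of $f(X_m)$ is at least $1-1/m$. Since $\|f(X_i)-f(X_m)\|^2\le C$, it follows that
$$\|f(X_i)-\bar f_i\|^2\le C-1+1/m.$$

In the same way, the conditional variance of $f(X_i)$ given $X_{i-1}$ is at least $1-1/m$. Hence $\mathbb E\|f(X_i)-\bar f_{i-1}\|^2\ge1-1/m$. The triangle inequality gives
$$\sqrt{1-1/m}\le\sqrt{C-1+1/m}+\sqrt{C/(m-1)}.$$
Letting $m\to\infty$ shows that $C\ge2$. ∎

## F. Proof of Proposition 3.5

*Upper bounds.* Bourgain's theorem applies directly to $\mathrm{LN}_{r,\mu}$.

For $r<\infty$, let $\ell$ be the symmetrized shortest path metric for the costs $c_e^r$. Then $\ell^{1/r}\le\mathrm{MN}_r\le2\ell^{1/r}$. Bourgain's theorem gives a sum of cuts $\Theta$ within a factor $O(\log n)$ of $\ell$. By (9) and Section 2.2, $\Theta^{1/r}$ is also a sum of cuts, which gives the claim.

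For $r=\infty$, the larger of the two directed minimax costs is an ultrametric, and hence a sum of cuts. It is within a factor 2 of $\mathrm{MN}_\infty$, and proportional to it on undirected graphs.

*Lower bounds.* Let $H$ be a regular expander of fixed degree $q$ on $n$ nodes, with path metric $d_H$. For every sum of cuts, the average over all pairs is at most a constant times the average over the edges of $H$. At least half of the pairs have $d_H=\Omega(\log n)$ (Linial et al., 1995). Therefore $\operatorname{dis}(d_H^{1/r})=\Omega(\log^{1/r}n)$ for $r<\infty$. Unit costs give $\mathrm{MN}_r=2d_H^{1/r}$, which settles that case.

For $\mathrm{LN}_{r,\mu}$, give each edge of $H$ probability $\eta$, and add at each node a loop of probability $1-q\eta$. Let the loop costs tend to infinity and the other costs tend to zero.

For every $r$, the expectation $\mathbb E_{st}e^{-\mu\|c(\pi)\|_r}$ then tends to the probability of reaching $t$ without using a loop. This probability lies between $\eta^{d_H(s,t)}$ and $(q\eta)^{d_H(s,t)}$. Multiply the limiting distance by $\mu/(2\log(1/\eta))$ and let $\eta\to0$. The result is $d_H$. Since distortion bounds pass to limits, the supremum of $\operatorname{dis}(\mathrm{LN}_{r,\mu})$ is at least $\operatorname{dis}(d_H)=\Omega(\log n)$. ∎
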